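# How Much More Than Bayes Optimal Can a Sample Certify? Indecisions under Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier that knows the data distribution can push its error far below the Bayes rate by leaving some observations undecided. We ask how much of this gain survives when an error level $\delta$ must be guaranteed, with high probability, from $n$ labeled observations. For a real-valued observation with log-concave class densities, the answer is governed by a single model, obtained by giving each class exponential tails at squared Hellinger distance of order $1/n$. Our lower and upper bounds on the indecision mass match up to a constant factor in $n$ and a factor close to one in $\delta$, provided the class and decision probabilities exceed a constant multiple of $1/n$. The matching procedure is valid for all log-concave models but is tuned to the model at which it is evaluated. A data-driven certificate loses at most a factor of order $\log^2 n$ in sample size.

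For the symmetric Gaussian mixture with centers $\pm c\sqrt{2\log(1/\delta)}$, Ndaoud, Radchenko and Rava found an all-or-nothing transition at $c=1/2$. We determine the phase diagram when validity over log-concave models is required and $n=\delta^{-\kappa}$. For $\kappa<1$ the transition moves to $c=(1+\kappa)/(4\sqrt\kappa)$. A second transition appears at $c=1/(4\sqrt\kappa)$, below which no decision can be certified. We also find the limiting profile of the first transition and, up to constants, the critical sample size of the second.

## 1 Introduction

We study how small an error rate a selective classifier can guarantee from a finite calibration sample. In high-stakes applications the required error can be so small that the sample is expected to contain no mistakes. Counting mistakes then says little, and any guarantee has to rest on an assumption about the distribution.

Ndaoud, Radchenko and Rava (2024) describe what is possible when the distribution is known. Take two equally likely Gaussian classes with unit variance and centers $\pm\Delta$, where $\Delta=c\sqrt{2\log(1/\delta)}$. Without indecisions, error $\delta$ requires $c\ge1$. They show that a vanishing proportion of indecisions suffices once $c>1/2$. They also observe that, under a monotone likelihood ratio (MLR), the thresholds can be calibrated without knowing the densities, and they give log-concave location models as an example. They do not claim a finite-sample guarantee for that calibration.

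Table 1 shows what happens when such a guarantee is required. The data are Gaussian in every row. What changes is the class of models over which the guarantee must hold.

| Guarantee required over | Some decisions possible | Indecision mass tends to 0 | No indecisions needed |
|---|---|---|---|
| The true model only | $c>0$ | $c>\frac12$ | $c>1$ |
| Log-concave models | $c>\frac1{4\sqrt\kappa}$ | $c>\frac{1+\kappa}{4\sqrt\kappa}$ | $c>\frac{1+\kappa}{2\sqrt\kappa}$ |
| Symmetric MLR models | never | never | never |

*Table 1. Critical separations as $\delta\to0$, with $n=\lceil\delta^{-\kappa}\rceil$ and $0<\kappa<1$. Boundary cases are omitted. The first row follows Ndaoud et al. (2024), and the other two are proved here.*

Thus MLR alone is of no help when $n\ll1/\delta$, while log-concavity recovers a definite part of the gain. Indecisions also save data. At $c=1$, a vanishing indecision mass can be certified for every $\kappa>7-4\sqrt3\approx0.072$, whereas a rule without indecisions cannot be certified for any $\kappa<1$.

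These facts come from answering a more general question: at a given log-concave model, what is the smallest indecision mass of a procedure whose error guarantee holds for all log-concave models?

Section 2 gives the general bounds and a calibration algorithm. Section 3 treats the Gaussian mixture, and Section 4 considers other assumptions and error criteria. The proofs are in the appendix.

### 1.1 Problem Formulation

A model $P=(p_j,f_j)_{j\le K}$ is a law of $(X,Y)$ under which $Y=j$ with probability $p_j>0$, and $X\in\mathbb R$ then has density $f_j$. Let $\mathcal L$ be the set of models in which every $f_j$ is log-concave. We use upper semicontinuous versions of these densities.

A classifier $\tilde Y$ is a possibly randomized function of $X$ with values in $\{0,1,\dots,K\}$, where $0$ is an indecision. Its indecision mass and selective risk are

$$\gamma_P(\tilde Y)=P(\tilde Y=0),\qquad R_P(\tilde Y)=P(\tilde Y\ne Y\mid\tilde Y\ne0),$$

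with $0/0=0$. We call $1-\gamma_P(\tilde Y)$ the coverage. A *procedure* maps $n$ independent labeled observations, and possibly external randomness, to a classifier $\widehat Y$. Fix a failure probability $\beta\in(0,1/4]$ throughout.

**Definition 1.** A procedure is *valid* at level $\delta\in(0,1/2)$ if $Q^n\{R_Q(\widehat Y)>\delta\}\le\beta$ for every $Q\in\mathcal L$. The *certifiable indecision mass* at $P$ is

$$\gamma_n(P,\delta)=\inf\Big\{\gamma:\ \text{some valid procedure has }P^n\{\gamma_P(\widehat Y)\le\gamma\}\ge1-\beta\Big\}.$$

The procedure in this infimum may be designed with $P$ in mind. A lower bound on $\gamma_n$ therefore applies even to a practitioner who has guessed the model correctly and only needs to verify the guarantee.

### 1.2 Related Literature

The trade-off between error and rejection under a known distribution goes back to Chow (1970). We use the minimal-indecision formulation of Ndaoud et al. (2024).

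#### 1.2.1 Finite-Sample Control of Selective Risk

Geifman and El-Yaniv (2017) and Angelopoulos et al. (2025) certify risks by distribution-free tests. Rava and Gang (2026) obtain a joint guarantee for selective Type I and Type II errors. At fixed targets and under local regularity, their excess indecision is $O(\sqrt{\log n/n})$. Certificates of this kind need on the order of $1/\delta$ observations before they make any decision; see Rava and Gang (2026, Appendix B.2) and Balaji (2026).

Several recent papers prove lower bounds. Kalan, Deng and Hamidi (2026) treat excess abstention over VC classes. Liu et al. (2026) treat certification with a coverage floor under covariate shift. Cieślak and Czyżewski (2026) treat audits of a whole family of selective rules.

#### 1.2.2 Tail Bounds under Shape Constraints

Extrapolating a log-concave tail beyond the data is an old idea, found in the tolerance limits of Hanson and Koopmans (1964) and Barlow and Proschan (1966). Dümbgen, Kolesnyk and Wilke (2017) and Walther et al. (2022) intersect a nonparametric confidence set with a shape constraint, and the latter continue their upper density band log-linearly into the tails. Our Algorithm 1 uses the same principle.

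Densities with tangent exponential tails were introduced by Huber (1964) as least favorable for robust location estimation. Evaluating a uniformly valid procedure at each individual distribution follows the viewpoint of Cai, Low and Xia (2013).

### 1.3 Comparison to Existing Approaches

The distribution-free certificates above do not reach the range $\delta\ll1/n$. The shape-constrained bounds remain valid there, but we are not aware of a result identifying the best possible extrapolation at each log-concave density. For instance, the rate theorem of Walther et al. (2022) concerns additive width on compact intervals. Selective risk is a ratio of small probabilities, so we need multiplicative control on the whole line.

### 1.4 Our contributions

Theorem 1 bounds $\gamma_n(P,\delta)$ on both sides by an oracle problem for an explicit model. The lower bound is a two-point argument. The main work is to show that this one alternative is essentially the worst for all classifiers and all error levels at once. Lemma 1 supplies the reason: every log-concave density that is hard to distinguish from $f$ lies pointwise below a small multiple of Huber's modification of $f$. Theorem 2 turns this fact into a data-driven certificate.

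For the Gaussian mixture, Theorem 3 gives the phase diagram with its exponents, and Theorem 4 resolves two transitions more finely. Proposition 1 gives the corresponding threshold under MLR alone.

### 1.5 Notation

We write $q[J]=\int_Jq$ and $x_+=\max(x,0)$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. The relation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants.

## 2 General Log-Concave Classification

### 2.1 The Huberized Model

Let $f$ be a log-concave density. For $\lambda>0$, define

$$f_\lambda(x)=\sup_{y\le x}f(y)e^{-\lambda(x-y)},\qquad D(\lambda)=\int\big(\sqrt{f_\lambda}-\sqrt f\big)^2.$$

Since $f$ is bounded and decays exponentially, dominated convergence shows that $D$ is finite, continuous, and tends to $0$ as $\lambda\to\infty$. Since $\int f_\lambda\ge\sup f/\lambda$, it tends to $\infty$ as $\lambda\to0$.

If $D(\lambda)>0$, the log-concave function $f(y)e^{\lambda y}$ is not nondecreasing. It therefore attains its maximum at a point $s$, which lies at or to the right of every mode of $f$. Then $f_\lambda$ equals $f$ to the left of $s$ and equals $f(s)e^{-\lambda(x-s)}$ to the right. In particular, $D$ is strictly decreasing where it is positive.

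Given $d>0$, let $\lambda_+$ solve $D(\lambda_+)=d$, with corresponding point $s_+$. Define $\lambda_-$ and $s_-\le s_+$ in the same way for the left tail. The *Huber envelope of $f$ at level $d$* is

$$\bar f(x)=\begin{cases}f(s_-)e^{-\lambda_-(s_--x)},&x<s_-,\\ f(x),&s_-\le x\le s_+,\\ f(s_+)e^{-\lambda_+(x-s_+)},&x>s_+.\end{cases}$$

It is positive and log-concave, with $\bar f\ge f$ and $\int(\sqrt{\bar f}-\sqrt f)^2=2d$. Its mass $Z=\int\bar f$ therefore satisfies

$$1\le\sqrt Z\le1+\sqrt{2d},\qquad\int\sqrt{f\bar f/Z}=\frac{1+Z-2d}{2\sqrt Z}\ge1-d.\tag{1}$$

**Definition 2.** For $P\in\mathcal L$ and $N\ge K$, let $\bar f_j$ be the Huber envelope of $f_j$ at level $d_j=1/(Np_j)$, and let $Z_j$ be its mass. The *Huberized model* is $P^{[N]}=(p_j,\bar f_j/Z_j)_{j\le K}\in\mathcal L$. We set

$$\Gamma_N(P,\delta)=\inf\{\gamma_P(\tilde Y):R_{P^{[N]}}(\tilde Y)\le\delta\}.$$

By (1), the Hellinger affinity of $P$ and $P^{[N]}$ is at least $1-K/N$. Hence, for every event $B$ and every $n\ge1$,

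$$\Big|\sqrt{P(B)}-\sqrt{P^{[N]}(B)}\Big|\le\sqrt{2K/N},\qquad\mathrm{TV}\big(P^n,(P^{[N]})^n\big)\le\sqrt{2Kn/N}.\tag{2}$$

In particular, $\Gamma_N(P,\delta)$ is within $\sqrt{2K/N}$ of the oracle indecision mass of $P^{[N]}$, which is attained by the threshold rules of Ndaoud et al. (2024).

### 2.2 Fixed Error Rate

**Theorem 1.** *Let $\rho\in(0,1)$. There is a constant $C=C(K,\beta,\rho)$ such that the following hold for all $P\in\mathcal L$, $\delta\in(0,1/2)$ and $n\ge1$.*

*(i) We have $\gamma_n(P,\delta)\ge\Gamma_{32Kn}(P,\delta)$. More precisely, every valid procedure has at least this indecision mass with $P^n$-probability at least $1/2$.*

*(ii) Let $N=n/C$. If $N\min_jp_j\ge C$ and $\Gamma_N(P,(1-\rho)\delta)<1-C/N$, then*

$$\gamma_n(P,\delta)\le\Gamma_N\big(P,(1-\rho)\delta\big).$$

The theorem needs no margin, symmetry or MLR condition. The constant $C$ depends on neither $P$ nor $\delta$, so $\delta$ may be arbitrarily small compared with $1/n$.

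**Remark 1.** Take two equally likely classes, uniform on $[0,1]$ and $[2,3]$. The Bayes risk is zero, and all four exponential tails have rate $N/2$. Under $P^{[N]}$, the midpoint rule has risk at most $e^{-N/4}$, while the likelihood ratio is at most $e^N$. The smallest certifiable error level is therefore $e^{-\Theta(n)}$.

### 2.3 Calibration

The procedure behind Theorem 1(ii) tests whether a classifier designed for $P$ is safe to use. The following algorithm needs no knowledge of $P$. For two classes and $t\ge0$, write $Y_t=\mathbf 1\{X>t\}+2\cdot\mathbf 1\{X<-t\}$.

> **Algorithm 1: Certification under log-concavity**
>
> **Input:** the empirical distribution $P_n$ of the labeled sample, and levels $\delta,\beta$.
>
> 1. Set $\varepsilon_n=2\sqrt{\log(8(2n+1)^2/\beta)/n}$.
> 2. Let $\mathcal Q_n$ contain all $Q\in\mathcal L$ such that $|\sqrt{Q(B)}-\sqrt{P_n(B)}|\le\varepsilon_n$ for every event $B=\{X\in J,\,Y=j\}$ with $J$ an interval.
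> 3. Call a classifier $\tilde Y$ *certified* if $R_Q(\tilde Y)\le\delta$ for all $Q\in\mathcal Q_n$.
> 4. Return a certified classifier. For a binary problem centered at zero, return $Y_t$ with the smallest certified $t$, or always abstain if there is none.

The smallest such $t$ exists whenever one is certified, because each constraint in step 3 defines a closed set of thresholds.

**Theorem 2.** *Let $\rho\in(0,1)$. There is a constant $C=C(K,\beta,\rho)$ with the following property. Let $P\in\mathcal L$, $n\ge3$ and $N=n/(C\log^2n)$, and suppose that $N\min_jp_j\ge C$. Then, with probability at least $1-\beta$:*

*(i) every certified classifier has $R_P(\tilde Y)\le\delta$;*

*(ii) every classifier with $R_{P^{[N]}}(\tilde Y)\le(1-\rho)\delta$ and $P(\tilde Y\ne0)\ge C/N$ is certified.*

*Part (i) holds without the condition on $N$, so Algorithm 1 is valid.*

We make no claim about the computational cost of Algorithm 1, and we do not know whether the factor $\log^2n$ can be removed.

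## 3 Certifiable Indecisions for the Gaussian Mixture Model: The Phase Diagram

Let $P_\Delta$ have $p_1=p_2=1/2$, $f_1=\varphi(\cdot-\Delta)$ and $f_2=\varphi(\cdot+\Delta)$. We let $\delta\to0$ and write

$$L=\log(1/\delta),\qquad\ell=\sqrt{2L},\qquad u_\kappa=\begin{cases}\dfrac{1+\kappa}{2\sqrt\kappa},&0<\kappa<1,\\[2mm]1,&\kappa\ge1.\end{cases}$$

**Theorem 3.** *Fix $c,\kappa>0$. Let $\Delta=c\ell$, $n=\lceil\delta^{-\kappa}\rceil$ and $\gamma_n=\gamma_n(P_\Delta,\delta)$.*

*(i) If $c<1/(4\sqrt\kappa)$, then $\gamma_n=1$ for all small $\delta$.*

*(ii) If $1/(4\sqrt\kappa)<c<u_\kappa/2$, then $1-\gamma_n=\delta^{m+o(1)}$, where*

$$m=\begin{cases}\Big(\sqrt\kappa-\sqrt{4c\sqrt\kappa-1}\Big)^2,&\sqrt\kappa<c+\frac1{4c},\\[1mm]\big(c-\frac1{4c}\big)^2,&\sqrt\kappa\ge c+\frac1{4c}.\end{cases}$$

*(iii) If $u_\kappa/2<c<u_\kappa$, then $\gamma_n=\delta^{(2c-u_\kappa)^2+o(1)}$.*

*(iv) If $c>u_\kappa$, then $\gamma_n=0$ for all small $\delta$.*

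*Algorithm 1 attains the upper bound on the indecision mass in each case with probability at least $1-\beta$.*

The oracle exponents in Theorem 3 of Ndaoud et al. (2024) are $(2c-1)^2$ for $1/2<c<1$ and $(c-1/(4c))^2$ for $c<1/2$. A valid procedure attains the first exactly when $\kappa\ge1$, and the second exactly when $\kappa\ge(c+1/(4c))^2$. As $c$ decreases to $1/(4\sqrt\kappa)$, the exponent $m$ tends to $\kappa$. The certifiable coverage thus falls to roughly $1/n$ and then drops to zero.

The next result describes the first two boundaries more precisely.

**Theorem 4.** *(i) Fix $c>0$ and let $\Delta=c\ell$. As $\delta\to0$, with constants depending only on $c$ and $\beta$,*

$$\min\{n:\gamma_n(P_\Delta,\delta)<1\}\asymp\delta^{-1/(16c^2)}\log^{5/2}(1/\delta).$$

*(ii) Fix $\kappa>0$ and $z\in\mathbb R$. If $n=\lceil\delta^{-\kappa}\rceil$ and $2\Delta=u_\kappa\ell+z$, then $\gamma_n(P_\Delta,\delta)\to\bar\Phi(z)$.*

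The logarithmic factor in (i) reflects how close a Gaussian tail is to an exponential one. The exponential tails of $P_\Delta^{[n]}$ begin at distance $\sqrt{2\log n-5\log\log n+O(1)}$ from the centers. On the order of $\log^2n$ observations are expected beyond that point.

**Remark 2.** These lower bounds use only symmetric log-concave location mixtures with the same centers and weights as $P_\Delta$. They persist when all of this structure, including $\Delta$, is known. They do not apply when the noise is assumed to be exactly Gaussian.

## 4 Extensions

### 4.1 Calibration under the MLR property alone

Let $\mathcal M$ be the set of binary models with equal weights, positive densities satisfying $f_2(x)=f_1(-x)$, and a strictly monotone likelihood ratio. Define $\gamma_n^{\mathcal M}$ as in Definition 1, with $\mathcal M$ in place of $\mathcal L$.

**Proposition 1.** *Fix $c,\kappa>0$, and let $\Delta=c\ell$, $n=\lceil\delta^{-\kappa}\rceil$ and $\kappa_0=1+(1/(4c)-c)_+^2$. For all small $\delta$, we have $\gamma_n^{\mathcal M}(P_\Delta,\delta)=1$ if $\kappa<\kappa_0$, and $\gamma_n^{\mathcal M}(P_\Delta,\delta)<1$ if $\kappa>\kappa_0$. In the second case a distribution-free procedure suffices.*

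MLR therefore does not improve the exponent of the sample size needed for a first decision. Log-concavity lowers it from $\kappa_0$ to $1/(16c^2)$.

### 4.2 Linear scores and class-specific errors

Nonzero linear images of log-concave random vectors are log-concave. Section 2 therefore applies, conditionally on the training data, to an independently trained linear score of multivariate log-concave classes. The optimality statement is then among classifiers that use that score.

The proofs of Theorems 1 and 2 also apply to selective Type I and Type II errors. One replaces the conditioning event $\{\tilde Y\ne0\}$ by $\{\tilde Y\ne0,Y=j\}$ for each $j$. For the upper bounds, each of these events must have probability at least $C/N$.

## A Main Proofs

We use a standard property of an integrable log-concave function $q$. Wherever the denominators are positive,

$$\frac{q(x)}{q[(x,\infty)]}\ \text{is nondecreasing},\qquad\frac{q(x)}{q[(-\infty,x)]}\ \text{is nonincreasing}.\tag{A.1}$$

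**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $f$ be a log-concave density, let $\bar f$ be its Huber envelope at level $d\le10^{-3}$, and let $0<\sigma\le1/10$. There are a finite family $\mathcal J$ of intervals and two convex sets $\mathcal C_+,\mathcal C_-$ of densities such that:*

*(a) $\sum_{J\in\mathcal J}1/\bar f[J]\le C_0/(\sigma^2d)$.*

*(b) If a log-concave density $q\notin\mathcal C_+\cup\mathcal C_-$ satisfies $q[J]\le(1+\sigma)\bar f[J]$ for all $J\in\mathcal J$, then $q\le e^{12\sigma}\bar f$ on $\mathbb R$.*

*(c) For each sign, there are at most $C_0\log(1/d)$ disjoint intervals $I_i$ such that every $q\in\mathcal C_\pm$ satisfies*

$$\sum_i\big(\sqrt{f[I_i]}-\sqrt{q[I_i]}\big)^2\ge d/C_0.$$

*In particular, $\int(\sqrt f-\sqrt q)^2\ge d/C_0$ for these $q$.*

**Proof.** We construct $\mathcal C_+$ and the intervals that control $q$ to the right of the median of $\bar f$. Reflection gives $\mathcal C_-$ and the remaining intervals.

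After an affine change of variable, we may assume that $s_+=0$ and $\lambda_+=1$. Put $A=f(0)$ and write $f(x)=Ae^{-x}a(x)^2$ with $a\ge0$. The function $a$ is log-concave, with maximum $a(0)=1$. On $[0,\infty)$ we have $\bar f(x)=Ae^{-x}$, so (1) gives

$$d=A\int_0^\infty e^{-x}(1-a(x))^2\,dx\le A\le Z\le1.1.\tag{A.2}$$

Let $v$ be the smallest integer with $Ae^{1-v}\le d/4$, and put $T(x)=\bar f[(x,\infty)]$. Then

$$3\le v\le2+\log(4.4/d),\qquad d/30\le T(v)\le d.$$

Let $\mathcal C_+$ be the convex set of all densities $q$ for which $q(x)e^x$ is nondecreasing on $(-\infty,v]$. Define $y_0<y_1<\cdots$ by $T(y_i)=\frac23(1-\sigma)^i$. Include in $\mathcal J$ the half-line $J_0=[y_0,\infty)$ and every interval $J_i=[y_{i-1},y_i]$ with $i\ge1$ and $y_{i-1}\le v$.

*Part (a).* For $i\ge1$, the masses $\bar f[J_i]=\sigma T(y_{i-1})$ form a geometric sequence with ratio $1-\sigma$. Each is at least $\sigma d/30$, so their reciprocals sum to at most $30/(\sigma^2d)$. The half-line contributes $3/2$.

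*Part (b).* Let $x\in[y_1,v]$, and choose $i\ge1$ with $y_i\le x<y_{i+1}$. Both $J_i$ and $J_{i+1}$ belong to $\mathcal J$. The bound on $q[J_i]$ gives a point $z\in J_i$ with $q(z)\le(1+\sigma)\bar f(z)$. By (A.1),

$$\bar f(z)\le\bar f(x)\,T(z)/T(x)\le(1-\sigma)^{-2}\bar f(x).$$

Moreover, $q[(-\infty,z)]\ge1-q[J_0]\ge1/4$ and $q[(z,x)]\le q[J_i]+q[J_{i+1}]\le2\sigma$. The second half of (A.1) now gives

$$q(x)\le(1+8\sigma)q(z)\le\frac{(1+8\sigma)(1+\sigma)}{(1-\sigma)^2}\,\bar f(x)\le e^{12\sigma}\bar f(x).$$

Since $q\notin\mathcal C_+$, the log-concave function $q(x)e^x$ decreases between two points of $(-\infty,v]$. It is therefore nonincreasing on $[v,\infty)$, and so is $q/\bar f$. The bound thus holds on $[y_1,\infty)$. This half-line contains the median of $\bar f$, because $T(y_1)\ge0.6>Z/2$.

*Part (c).* Let $q\in\mathcal C_+$. For $0\le i\le v$, set $I_i=(i-1,i]$ and

$$w_i=A\int_{I_i}e^{-x}dx=A(e-1)e^{-i},\qquad a_i=\sqrt{f[I_i]/w_i},\qquad b_i=\sqrt{q[I_i]/w_i}.$$

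With $\xi_i=|a_i-b_i|$, the sum in (c) is $H=\sum_iw_i\xi_i^2$. The sequence $(b_i)$ is nondecreasing, so

$$a_i-a_j\le\xi_i+\xi_j\qquad(i\le j).\tag{A.3}$$

For $i\ge1$ we have $a(i)\le a_i\le a(i-1)$, and log-concavity gives $a(2)\le a(1)^2$. We claim that

$$1-a_1\le4(\xi_0+\xi_1+\xi_3).\tag{A.4}$$

If $a(1)\ge1/2$, this follows from

$$\xi_1+\xi_3\ge a_1-a_3\ge a(1)\big(1-a(1)\big)\ge(1-a_1)/2.$$

Suppose instead that $a(1)<1/2$. Then $a_3\le1/4$, and (A.2) gives $d\ge A/(4e)$. Hence $f[(-1,\infty)]\le eA\le4e^2d<0.03$. By (A.1), for $x\in[-1,0]$,

$$f(x)\ge f(0)\,f[(-\infty,x)]\ge0.97A.$$

It follows that $a_0^2\ge0.97/(e-1)>1/4$. Thus $\xi_0+\xi_3\ge a_0-a_3\ge1/4$, which proves (A.4).

By (A.3) and (A.4), we have $0\le1-a_i\le5(\xi_0+\xi_1+\xi_3)+\xi_i$ for $2\le i\le v$. The weights $w_0,w_1,w_3$ are at least $A/12$, and $\sum_{i\ge2}w_i\le A$. Therefore

$$\sum_{i=2}^vw_i(1-a_i)^2\le150A(\xi_0^2+\xi_1^2+\xi_3^2)+2H\le1802H.$$

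Finally, for $i\ge2$ we have $a\ge a_i$ on $I_{i-1}$, and $w_{i-1}=ew_i$. Splitting the integral in (A.2) at the integers gives

$$d\le e\sum_{i=2}^vw_i(1-a_i)^2+Ae^{1-v}\le1802\,eH+d/4.$$

This proves the bound on $H$. The last assertion follows from the triangle inequality in each space $L^2(I_i)$. ∎

For the two upper bounds, set $\sigma=\rho/30$. We take $C$ large enough that $Np_j\ge C/2$ implies $d_j\le10^{-3}$ and $Z_j\le e^\sigma$.

**Lemma 2.** *Suppose that $R_{P^{[N]}}(\tilde Y)\le(1-\rho)\delta$ and $\pi:=P(\tilde Y\ne0)\ge C/N$, with $C$ large enough in terms of $K$ and $\rho$. If a model $Q$ satisfies*

$$Q\le e^{14\sigma}P^{[N]}\ \text{as measures},\qquad Q(\tilde Y\ne0)\ge e^{-15\sigma}\pi,\tag{A.5}$$

*then $R_Q(\tilde Y)\le\delta$.*

**Proof.** By (2), $P^{[N]}(\tilde Y\ne0)\le(1+\sqrt{2K/C})^2\pi\le e^\sigma\pi$. Hence $Q(\tilde Y\notin\{0,Y\})\le e^{15\sigma}(1-\rho)\delta\pi$. Dividing by $Q(\tilde Y\ne0)$ gives $R_Q(\tilde Y)\le e^\rho(1-\rho)\delta\le\delta$. ∎

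### A.1 Proof of Theorem 1

*Part (i).* Let $Q=P^{[32Kn]}$. By (2), $\mathrm{TV}(P^n,Q^n)\le1/4$. Since $Q\in\mathcal L$, a valid procedure satisfies

$$P^n\{R_Q(\widehat Y)\le\delta\}\ge1-\beta-1/4\ge1/2.$$

On this event, $\gamma_P(\widehat Y)\ge\Gamma_{32Kn}(P,\delta)$. The event meets every event of probability at least $1-\beta$, which gives the bound on $\gamma_n$.

*Part (ii).* We use the testing theorem of Le Cam and Birgé (see Ghosal, Ghosh and van der Vaart, 2000, Section 7). Let $\mathcal C$ be a convex set of densities with $\int(\sqrt f-\sqrt q)^2\ge h$ for all $q\in\mathcal C$. Then there is a test based on $m$ observations whose error probability is at most $e^{-mh/2}$ under $f$ and under every $q\in\mathcal C$.

We also use Chebyshev's inequality in the following form. Comparing a binomial count with $(1+\sigma/2)M$ distinguishes a mean at most $M$ from a mean at least $(1+\sigma)M$, with error probabilities at most $5/(\sigma^2M)$. Comparison with $(1-\sigma/2)M$ does the same for a mean at least $M$ and a mean at most $(1-\sigma)M$.

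Fix a classifier $\tilde Y$ as in Lemma 2. By assumption, such classifiers have indecision mass arbitrarily close to $\Gamma_N(P,(1-\rho)\delta)$. Apply Lemma 1 to each $f_j$ at level $d_j$, obtaining $\mathcal J_j$ and $\mathcal C_{j,\pm}$. Let $n_j$ be the number of observations from class $j$. The procedure returns $\tilde Y$ if all the following checks pass, and otherwise always abstains.

1. For each $j$, we have $|n_j-np_j|\le\sigma np_j/2$.
2. The classifier $\tilde Y$ decides on at least $(1-\sigma/2)n\pi$ sample points.
3. For each $j$ and $J\in\mathcal J_j$, at most $(1+\sigma/2)n_j\bar f_j[J]$ observations from class $j$ lie in $J$.
4. For each $j$, the Le Cam–Birgé tests of $f_j$ against $\mathcal C_{j,+}$ and against $\mathcal C_{j,-}$ both accept $f_j$.

We have $np_j\ge C^2$ and $n\pi\ge C^2$. When check 1 passes, we also have $n_jd_j\ge C/2$. For checks 3 and 4, condition on the labels and use $f_j\le\bar f_j$ together with Lemma 1(a) and (c). Under $P$, the probability that some check fails is then at most

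$$\frac{10K+5}{\sigma^2C^2}+\frac{10KC_0}{\sigma^4C}+2Ke^{-C/(4C_0)}.\tag{A.6}$$

Choose $C$ so that this is at most $\beta$.

It remains to prove validity. Let $Q=(p_j',q_j)\in\mathcal L$ have $R_Q(\tilde Y)>\delta$. At least one of the following must hold:

- $p'_j>(1+\sigma)p_j$ for some $j$;
- $Q(\tilde Y\ne0)<(1-\sigma)\pi$;
- $q_j[J]>(1+\sigma)\bar f_j[J]$ for some $j$ and $J\in\mathcal J_j$;
- $q_j\in\mathcal C_{j,+}\cup\mathcal C_{j,-}$ for some $j$.

Otherwise, Lemma 1(b) would give $p'_jq_j\le e^{14\sigma}p_j\bar f_j/Z_j$ for every $j$. Then (A.5) would hold, contradicting Lemma 2.

In each of the four cases, the $Q^n$-probability that both check 1 and the corresponding check pass is bounded by (A.6). The procedure thus returns $\tilde Y$ with probability at most $\beta$ under $Q$. ∎

### A.2 Proof of Theorem 2

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of events with shatter coefficient $S$, with probability at least $1-\beta$, every event $B$ in the class satisfies

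$$|P(B)-P_n(B)|\le2\sqrt{\max\{P(B),P_n(B)\}\,\log(8S(2n)/\beta)/n}.$$

The events in Algorithm 1 have $S(2n)\le(2n+1)^2$. Hence $P\in\mathcal Q_n$ with probability at least $1-\beta$, which proves (i). We work on this event.

Let $Q=(p'_j,q_j)\in\mathcal Q_n$. For every class $j$ and interval $J$,

$$\Big|\sqrt{p'_jq_j[J]}-\sqrt{p_jf_j[J]}\Big|\le2\varepsilon_n.\tag{A.7}$$

Taking $J=\mathbb R$ gives $|\sqrt{p'_j}-\sqrt{p_j}|\le2\varepsilon_n$. Combining the two bounds, we obtain

$$\Big(\sqrt{q_j[J]}-\sqrt{f_j[J]}\Big)^2\le\frac{16\varepsilon_n^2}{p_j}\le\frac{C_1d_j}{C\log n},\tag{A.8}$$

where $C_1$ depends only on $\beta$. For large $C$, we also get $e^{-\sigma}\le p_j'/p_j\le e^\sigma$.

Since $\log(1/d_j)\le\log n$, inequality (A.8) and Lemma 1(c) show that $q_j\notin\mathcal C_{j,+}\cup\mathcal C_{j,-}$ once $C>C_0^2C_1$. By Lemma 1(a), every $J\in\mathcal J_j$ has $\bar f_j[J]\ge\sigma^2d_j/C_0$. For large $C$, (A.8) therefore gives $q_j[J]\le(1+\sigma)\bar f_j[J]$. Lemma 1(b) now yields $Q\le e^{14\sigma}P^{[N]}$.

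This argument used only (A.7) and the lower bound on $Np_j$. Since $Np'_j\ge C/2$, we may exchange the two models and conclude that $P\le e^{14\sigma}Q^{[N]}$.

Let $\tilde Y$ be as in (ii), with coverage $\pi$ under $P$. Then

$$Q^{[N]}(\tilde Y\ne0)\ge e^{-14\sigma}\pi\ge C/(2N).$$

For large $C$, inequality (2) applied to $Q$ gives $Q(\tilde Y\ne0)\ge e^{-15\sigma}\pi$. Thus (A.5) holds for every $Q\in\mathcal Q_n$, and Lemma 2 shows that $\tilde Y$ is certified. ∎

### A.3 Proof of Theorem 3

*The Huberized Gaussian mixture.* For $f=\varphi$ we have $s_+=\lambda_+=:s$. Hence $P_\Delta^{[N]}$ is the location mixture, with centers $\pm\Delta$, of Huber's density

$$g_s(x)=\frac{e^{-h_s(x)/2}}{Z\sqrt{2\pi}},\qquad h_s(x)=\begin{cases}x^2,&|x|\le s,\\2s|x|-s^2,&|x|>s.\end{cases}$$

As $N\to\infty$ we have $Z\to1$, and $s$ is determined by

$$\frac2N=\varphi(s)\int_0^\infty e^{-sy}\big(1-e^{-y^2/4}\big)^2dy=\Big(\frac32+o(1)\Big)\frac{\varphi(s)}{s^5}.\tag{A.9}$$

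In particular, $s^2=2\log N-5\log\log N+O(1)$. Let $G$ be the upper tail of $g_s$. Under $P_\Delta^{[N]}$, the risk of $Y_t$ is

$$r(t)=\frac{G(t+\Delta)}{G(t+\Delta)+G(t-\Delta)}.$$

In this model, the posterior probability of the less likely class is nonincreasing in $|x|$. It equals $(1+e^{2\Delta s})^{-1}$ for $|x|\ge\Delta+s$. Consequently, as in Theorem 1 and Proposition 1 of Ndaoud et al. (2024), each $Y_t$ has the least risk for its coverage and $r$ is nonincreasing. We record two consequences, both under $P_\Delta^{[N]}$.

**(H1)** Every classifier with positive coverage has risk at least $(1+e^{2\Delta s})^{-1}$, and $Y_{\Delta+s}$ attains this value.

**(H2)** If $r(t)>\delta$, every classifier with risk at most $\delta$ has coverage at most that of $Y_t$.

Recall also that $P_\Delta\le ZP_\Delta^{[N]}$.

*The risk exponent.* We apply Theorems 1 and 2 with $\rho=1/2$, so that $N$ is $64n$, $n/C$ or $n/(C\log^2n)$. Put $k=\sqrt\kappa$. In all three cases, $s=k\ell+o(1)$. By (A.1), the ratio $G/g_s$ lies between $1/s$ and a constant on $[0,\infty)$. Therefore

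$$\log G(x)=-h_s(x_+)/2+O(\log\ell)\tag{A.10}$$

uniformly in $x$. For fixed $\tau\ge0$, this gives

$$r(\tau\ell)=\delta^{E(\tau)+o(1)},\qquad E(\tau)=h_k(\tau+c)-h_k\big((\tau-c)_+\big).$$

The function $E$ is continuous and strictly increasing on $[0,c+k]$, with

$$E(0)=h_k(c),\qquad E(c)=h_k(2c),\qquad E(c+k)=4ck.$$

Note also that $h_k(u_\kappa)=1$.

*Cases (i) and (iv).* If $4ck<1$, then $(1+e^{2\Delta s})^{-1}=\delta^{4ck+o(1)}>\delta$. By (H1), $\Gamma_N(P_\Delta,\delta)=1$, and Theorem 1(i) applies. If $c>u_\kappa$, then $E(0)>1$, so $r(0)\le\delta/2$. Theorem 1(ii) and Theorem 2 then apply to $Y_0$.

*The critical threshold.* In cases (ii) and (iii), the equation $E(\tau^*)=1$ has a unique solution $\tau^*\in(0,c+k)$. In case (iii), $E(c)>1$, so $\tau^*=u_\kappa-c<c$.

In case (ii), $y=\tau^*-c$ lies in $(0,k)$ and solves $h_k(y+2c)-y^2=1$. If $k\ge c+1/(4c)$, the solution is $y=1/(4c)-c$. Otherwise $y+2c>k$, and the equation becomes $(k-y)^2=4ck-1$.

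In both cases, the exponent in the theorem equals $(\tau^*-c)^2$.

*Upper bounds on the indecision mass.* Fix $\tau\in(\tau^*,c+k)$, with $\tau<c$ in case (iii). Then $r(\tau\ell)\le\delta/2$ for small $\delta$. Under $P_\Delta$, the coverage of $Y_{\tau\ell}$ is $\delta^{(\tau-c)_+^2+o(1)}$. This exceeds $C/N$, because $\tau-c<k$. In case (iii), the indecision mass is at most $\bar\Phi((c-\tau)\ell)=\delta^{(c-\tau)^2+o(1)}$.

Apply Theorem 1(ii) and let $\tau\downarrow\tau^*$. By Theorem 2, Algorithm 1 returns a threshold at most $\tau\ell$ with probability at least $1-\beta$, so it satisfies the same bounds.

*Lower bounds on the indecision mass.* Take $N=64n$, and let $\tilde Y$ be any classifier with risk at most $\delta$ under $P_\Delta^{[N]}$.

In case (ii), fix $\tau\in(c,\tau^*)$. Then $r(\tau\ell)>\delta$ for small $\delta$, and (H2) gives

$$P_\Delta(\tilde Y\ne0)\le2Z\,G\big((\tau-c)\ell\big)=\delta^{(\tau-c)^2+o(1)}.$$

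In case (iii), fix $\tau\in(0,\tau^*)$ and put $t=\tau\ell$. Since $h_k(\tau+c)<1$, both weighted class densities of $P_\Delta^{[N]}$ are at least $g_s(t+\Delta)/2\ge2\delta$ on $[t-1,t]$ for small $\delta$. The unconditional error probability of $\tilde Y$ in that model is at most $\delta$. Hence

$$\int_{t-1}^t\mathbf P(\tilde Y\ne0\mid X=x)\,dx\le\frac12.$$

Under $P_\Delta$, the density of $X$ on this interval is at least $\varphi(\Delta-t+1)/2$. Therefore

$$\gamma_{P_\Delta}(\tilde Y)\ge\tfrac14\varphi(\Delta-t+1)=\delta^{(c-\tau)^2+o(1)}.$$

In both cases, apply Theorem 1(i) and let $\tau\uparrow\tau^*$. ∎

### A.4 Proof of Theorem 4

*Part (i).* Put $s_0=L/(2\Delta)=\ell/(4c)$ and

$$N_0=s_0^5e^{s_0^2/2}\asymp L^{5/2}\delta^{-1/(16c^2)}.$$

Suppose that $N/N_0\to b\in(0,\infty)$. By (A.9), $s=s_0+(\log b+b_0+o(1))/s_0$ for an absolute constant $b_0$. Hence

$$2\Delta s=L+8c^2(\log b+b_0)+o(1).$$

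For a small enough constant $b$, we get $2\Delta s\le L-1$. By (H1) and Theorem 1(i), $\gamma_n=1$ for $n=\lfloor bN_0/64\rfloor$.

For a large enough constant $b$, we get $2\Delta s\ge L+1$, so $r(\Delta+s)\le\delta/2$. The coverage of $Y_{\Delta+s}$ under $P_\Delta$ is at least $\bar\Phi(s)\asymp s^4/N$, which exceeds $C/N$ for small $\delta$. By Theorem 1(ii), $\gamma_n<1$ for $n=\lceil CbN_0\rceil$.

Since a procedure may discard observations, $\gamma_n$ is nonincreasing in $n$. The claim follows.

*Part (ii).* Let $N$ be $64n$ or $n/C$, and put $k=\sqrt\kappa$, so that $s=k\ell+o(1)$. Fix $z'\ne z$ and take $t=\Delta-z'$. Then $G(t-\Delta)\to\bar\Phi(-z')>0$. Since $h_k'(u_\kappa)=2\min(k,1)$, we also have

$$h_s(t+\Delta)=h_s(u_\kappa\ell+z-z')=\ell^2+2\min(k,1)(z-z')\ell+o(\ell).$$

By (A.10), the ratio $r(t)/\delta$ tends to $0$ if $z'<z$ and to $\infty$ if $z'>z$. The indecision mass of $Y_t$ tends to $\bar\Phi(z')$ under both $P_\Delta$ and $P_\Delta^{[N]}$.

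For $z'<z$, Theorem 1(ii) gives $\limsup\gamma_n\le\bar\Phi(z')$. For $z'>z$, Theorem 1(i), (H2) and $Z\to1$ give $\liminf\gamma_n\ge\bar\Phi(z')$. Let $z'\to z$. ∎

### A.5 Proof of Proposition 1

Under $P_\Delta$, the posterior probability of the less likely class is $\zeta(x)=(1+e^{2\Delta|x|})^{-1}$. For $\delta<1/4$, define $Q$ by keeping the law of $X$ and replacing $\zeta$ with

$$\zeta'=\max\{\zeta,\ \delta+\zeta/2\}.$$

This function is even, strictly decreasing in $|x|$, and equal to $1/2$ at zero. Hence $Q\in\mathcal M$. Since $\zeta'>\delta$ everywhere, every classifier with $R_Q\le\delta$ has coverage zero under both models. Moreover, $0\le\zeta'-\zeta\le\delta\mathbf 1\{\zeta<2\delta\}$, so

$$\mathrm{TV}(P_\Delta,Q)\le\delta\,P_\Delta\Big(|X|>\frac{\log(1/(2\delta)-1)}{2\Delta}\Big)=\delta^{\kappa_0+o(1)}.$$

If $\kappa<\kappa_0$, then $\mathrm{TV}(P_\Delta^n,Q^n)\to0$. The argument for Theorem 1(i) gives $\gamma_n^{\mathcal M}=1$.

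If $\kappa>\kappa_0$, choose $\tau>1/(4c)$ with $1+(\tau-c)_+^2<\kappa$. Under $P_\Delta$, the rule $Y_{\tau\ell}$ has risk at most $\delta^{4c\tau}\le\delta/2$ for small $\delta$, and its coverage $\pi$ satisfies $n\pi\delta\to\infty$.

Apply the exact level-$\beta$ binomial test of the hypothesis that this rule has risk at least $\delta$, conditionally on its number of decisions in the sample. Return $Y_{\tau\ell}$ if the test rejects, and otherwise always abstain. This procedure is valid under every distribution. By Chebyshev's inequality, it returns $Y_{\tau\ell}$ with $P_\Delta^n$-probability tending to one. ∎
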